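# Empirical Bayes Conformal Prediction Without Refitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjugate Bayesian working models give conformal intervals in closed form, provided that their hyperparameters are fixed in advance. Robust methods such as RoBAS learn the amount of shrinkage from the calibration data, and keep their coverage by re-estimating it for every candidate response. We ask whether it can instead be estimated once and then treated as fixed. This is possible with no loss of coverage, at every sample size, when the estimate solves a monotone discrepancy equation. For the conjugate residual model and for ridge regression, we prove that no other regular tuning rule is exact. Scale-invariant robust rules, including the RoBAS estimate, exactly double the worst-case error when used in this way. For these we give a closed-form interval based on leave-one-out estimates. It is valid for every location estimator, and it shows that the jackknife+ covers at level $1-\alpha$, rather than $1-2\alpha$, for every monotone one.

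## 1 Introduction

Bayes-assisted conformal prediction builds a nonconformity score from a Bayesian working model (BWM). Coverage holds whether or not the model is correct, and the sets are small when the prior is accurate (Vovk et al., 2005; Hoff, 2023). For the conjugate normal model, the endpoints are explicit order statistics (Bersson and Hoff, 2024).

A fixed conjugate prior gives very wide intervals when it conflicts with the data. Ashouritaklimi, Cortinovis and Caron (2026), henceforth ACC, address this with RoBAS, which lets the calibration residuals decide how much to shrink. RoBAS re-estimates the shrinkage for each candidate response, so its endpoints must be found numerically. ACC leave a closed-form version as an open problem. For their conjugate baseline they fix the prior variance, since tuning it would call for a separate validation set.

This suggests a question. **Can the prior variance be estimated once from the calibration residuals, and substituted into the conjugate formula, without changing the coverage?** The usual expectation is that it cannot, because the fitted score has seen the calibration points but not the test point. Earlier work therefore bounds the resulting error, or avoids it by splitting or refitting. We show that the error is exactly zero for an explicit class of estimators, and we characterise that class.

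Our contributions are the following.

- Tuning by a monotone discrepancy equation preserves finite-sample coverage (Theorem 1). This covers prior variances, kernel ridge penalties and softmax temperatures.
- These are the only exact rules among continuous functions of the sufficient statistics in the residual model (Theorem 2), and among all smooth rules in ridge regression (Theorem 3).
- Every nontrivial robust rule that is scale invariant has worst-case error exactly twice the nominal one (Theorem 4).
- A leave-one-out formula restores coverage for arbitrary location estimators, and gives a closed-form version of RoBAS (Theorem 5 and Corollary 6).

## 2 Background

### 2.1 Conformal Prediction from an Energy

Let $Z_1,\dots,Z_N$ be exchangeable, with $N=n+1$ and $n\ge2$. The first $n$ are the calibration data. Put $k=\lfloor\alpha N\rfloor$ and assume $1\le k\le n$. We view a prediction set as a set of candidate observations $\zeta$; with covariates, one reports its section at the test covariate. All functions are assumed measurable.

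An *energy* is a symmetric real function $E$ of a sample $\mathbf z=(z_1,\dots,z_n)$. Write $\mathbf z^{j\to\zeta}$ for the sample with $z_j$ replaced by $\zeta$, and define

$$
\mathcal C_E(\mathbf z)=\big\{\zeta:\ \#\{j\le n: E(\mathbf z^{j\to\zeta})\le E(\mathbf z)\}\ge k\big\}.\tag{1}
$$

This is the full conformal set in which each of the $N$ points is scored by minus the energy of the other $n$. It is unchanged by strictly increasing transformations of $E$. By the marginal likelihood lemma of ACC, a Bayes-assisted set has this form, with $E$ the negative log marginal likelihood.

We call a procedure *valid* if its coverage is at least $1-k/N$ for every exchangeable law. We call it *exact* if its coverage equals $1-k/N$ for every exchangeable law with a joint Lebesgue density.

### 2.2 Conjugate Working Models

Let $r_i=y_i-f(x_i)$ be the residuals of a fixed predictor $f$. Write $\bar r$ for their mean and $S=\sum_i(r_i-\bar r)^2$. Under the zero-centred Normal–Normal–Gamma BWM with variance ratio $\tau^2$, the marginal likelihood is a decreasing function of

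$$
E_\kappa(\mathbf r)=S+\kappa n\bar r^2,\qquad \kappa=\frac1{1+n\tau^2}\in[0,1].\tag{2}
$$

The choice $\kappa=1$ gives the Distance-To-Origin (DTO) interval, and $\kappa=0$ gives the Distance-To-Average (DTA) interval. With $a=1-\kappa$, the $j$th inequality in (1) holds when $\zeta$ lies between $r_j$ and its reflection

$$
g_j=\frac{2a}{n-a}\sum_{l\ne j}r_l-r_j=r_j-\frac{2n}{n-a}(r_j-a\bar r).\tag{3}
$$

Let $v_{(1)}\le\dots\le v_{(2n)}$ be the ordered values of $r_1,\dots,r_n,g_1,\dots,g_n$. Then (Bersson and Hoff, 2024)

$$
\mathcal C_{E_\kappa}(\mathbf r)=[v_{(k)},\,v_{(2n+1-k)}].\tag{4}
$$

The regression analogue of (2), for a design $X\in\mathbb R^{n\times d}$ and $\lambda>0$, is

$$
E_\lambda(\mathbf z)=\min_\beta\{\|\mathbf y-X\beta\|^2+\lambda\|\beta\|^2\}=\mathbf y^\top(I+XX^\top/\lambda)^{-1}\mathbf y.\tag{5}
$$

Here (1) is conformal ridge regression with studentised residuals (Vovk et al., 2005).

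## 3 Tuning on the Calibration Data

Given energies $(E_\eta)$ and a symmetric tuning rule $\hat\eta$, the *plug-in set* is $\mathcal C_{E_{\hat\eta(\mathbf z)}}(\mathbf z)$. The hyperparameter is computed once, without the candidate, and is used in all the comparisons in (1). Proofs are in Appendix A.

### 3.1 Discrepancy Rules

Let $\eta$ range over an interval $J$. Let $D_\eta$ be a strictly increasing transformation of $E_\eta$, such as $E_\eta-c(\eta)$. Suppose that $\eta\mapsto D_\eta(\mathbf z)$ is continuous and nonincreasing for each $\mathbf z$. The *discrepancy rule* is

$$
\hat\eta(\mathbf z)=\inf\{\eta\in J: D_\eta(\mathbf z)\le0\},\qquad\inf\varnothing=\sup J.
$$

We assume $\hat\eta(\mathbf z)\in J$, which is automatic when $J$ is compact.

**Theorem 1 (Plug-in validity).** *The plug-in set of a discrepancy rule equals $\mathcal C_H(\mathbf z)$ for the single energy*

$$
H(\mathbf z)=\hat\eta(\mathbf z)+D_{\hat\eta(\mathbf z)}(\mathbf z).
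$$

*It is therefore valid. Its coverage equals $1-k/N$ if, almost surely, none of the $n$ comparisons made at the true test point is a tie.*

The plug-in set thus treats the test point symmetrically, although its construction does not appear to.

**Example 1 (A robust conjugate interval).** Fix $0<b<c$, for instance from the training data. Take $\eta=1-\kappa$ and $D_\eta=E_\kappa+b\kappa-c$. The rule is

$$
\hat\kappa=\min\Big\{1,\ \frac{(c-S)_+}{b+n\bar r^2}\Big\}.\tag{6}
$$

Substituting it into (3)–(4) gives a valid and exact interval. This interval is DTO when $\sum_i r_i^2\le c-b$. It reverts to DTA as the sample is translated away from zero, since $\hat\kappa|\bar r|\le c/(n|\bar r|)$.

**Example 2 (Kernel ridge regression).** For a kernel matrix $G$, the energy $\mathbf y^\top(I+\tau^2G)^{-1}\mathbf y$ is nonincreasing in $\tau^2$. One may choose $\tau^2$, within a fixed compact range, by matching this energy to $n\sigma_0^2$. Coverage is preserved even if the guess $\sigma_0^2$ of the noise variance is wrong.

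**Example 3 (Temperature scaling).** For an additive energy $\sum_i s_\eta(z_i)$, the set (1) is the split conformal set. The randomised APS score of Romano et al. (2020) is a convex combination of the probabilities of the top $j-1$ and top $j$ labels, where $j$ is the rank of the label being scored. It is therefore nonincreasing in the softmax temperature. Under a calibrated model it has mean $1/2$. One may choose the temperature, again within a compact range, to make the mean calibration score $1/2$, and then calibrate on the same data.

### 3.2 No Other Rule Is Exact

Empirical Bayes estimates in the residual model are functions of the sufficient statistic $(\bar r,S)$. For such rules, exactness at a single level forces a discrepancy equation.

**Theorem 2 (Residual model).** *Let $n\ge5$ and $1\le k<n/2$. Let $\hat\kappa=F(\bar r,S)$, where $F:\mathbb R\times(0,\infty)\to[0,1]$ is continuous. The following are equivalent.*

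1. *For this $k$, the plug-in interval has coverage $1-k/N$ under every i.i.d. law with a density.*
2. *There is a function $K$ on $(0,\infty)$, with $K(h)/h$ nonincreasing, such that $\hat\kappa=K(E_{\hat\kappa}(\mathbf r))$ for every nonconstant sample.*
3. *The plug-in interval is exact at every level.*

Every continuous $K:(0,\infty)\to[0,1]$ with $K(h)/h$ nonincreasing defines such a rule, through the unique root of $S+K(h)n\bar r^2=h$. Rule (6) has $K(h)=\min\{1,(c-h)_+/b\}$.

In regression, the restriction to sufficient statistics can be dropped.

**Theorem 3 (Ridge regression).** *Let $n\ge2$ and $d\ge1$. Let $\hat\lambda$ be any positive, symmetric, twice continuously differentiable function on the samples with $\mathbf y\ne0$. The following are equivalent.*

1. *For every $k$, the plug-in set has coverage $1-k/N$ under every i.i.d. law with a density on $\mathbb R^{d+1}$.*
2. *There is a function $\Lambda$ on $(0,\infty)$, with $\Lambda(h)/h$ nonincreasing, such that $\hat\lambda=\Lambda(E_{\hat\lambda}(\mathbf z))$ whenever $\mathbf y\ne0$.*
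3. *The plug-in set is exact at every level.*

The solution of $\lambda E_\lambda(\mathbf z)=c$ is one such rule. In both theorems, an exact rule that is invariant to the units of the response must be constant. To see this, evaluate it at $\bar r=0$ or at $X=0$.

### 3.3 Scale-Invariant Robust Rules Double the Error

A scale-invariant function of $(\bar r,S)$ has the form $\hat\kappa=\psi(t)$, with $t=\bar r/\sqrt S$. Robustness in the sense of ACC asks that the shrinkage $\hat\kappa\bar r$ vanish as the sample is translated to infinity. This is the condition $t\psi(t)\to0$.

**Theorem 4 (Sharp loss of coverage).** *Let $1\le k\le n/2$. Let $\psi:\mathbb R\to[0,1]$ be not identically zero, with $t\psi(t)\to0$ as $|t|\to\infty$. Define $\hat\kappa$ arbitrarily on constant samples.*

*(a) The largest miscoverage of the plug-in interval over exchangeable laws is exactly $2k/N$.*

*(b) If $\psi$ is also continuous, even and nonincreasing on $[0,\infty)$, the miscoverage exceeds $k/N$ under every exchangeable law with an everywhere positive density.*

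The RoBAS–EB weight is $\psi(t)=\min\{1,(nt)^{-2}\}$, so both parts apply to it. They concern the single-fit shortcut only. RoBAS itself refits and is valid.

### 3.4 Closed-Form Robust Intervals

Robustness, scale equivariance and exactness become compatible if we allow $n$ fits, none of which involves the candidate. Let $m$ be a symmetric location estimator based on $n-1$ points. Sort the residuals so that $r_1\le\dots\le r_n$, and replace (3) by

$$
g_j=2m(\mathbf r_{-j})-r_j .
$$

With the conventions $r_0=g_{n+1}=-\infty$ and $r_{n+1}=g_0=+\infty$, set

$$
L=\min_{0\le s\le k}\max\{r_s,\ g_{n+1-k+s}\},\qquad U=\max_{0\le s\le k}\min\{r_{n+1-s},\ g_{k-s}\}.\tag{7}
$$

**Theorem 5 (Leave-one-out intervals).** *(a) The interval $[L,U]$ is valid for every $m$.*

*(b) Suppose that $u_1+2m(u_1,\dots,u_{n-1})$ is nondecreasing in $u_1$. Then $[L,U]$ is exact. It equals $[v_{(k)},v_{(2n+1-k)}]$, formed with the new $g_j$, and it coincides with the jackknife+ interval of $m$.*

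Part (b) covers every coordinatewise nondecreasing estimator. Examples are the median, trimmed means, and the posterior mean of a normal location with fixed variance under any prior, including the horseshoe. Part (a) covers the horseshoe with an estimated variance.

The RoBAS–EB centre on $n-1$ points is

$$
m(\mathbf u)=\bar u\,\Big(1-\frac{S(\mathbf u)}{(n-1)^2\bar u^2}\Big)_+,\qquad m(\mathbf u)=0\ \text{ if }\bar u=0.\tag{8}
$$

**Corollary 6 (Closed-form RoBAS).** *For the centre (8) and every $n\ge2$, the interval (7) is valid, exact, scale equivariant and computable in $O(n\log n)$ operations. It equals the DTO interval whenever the $n$ leave-one-out centres vanish. With $\varepsilon=\sqrt S/(n-1)$, each endpoint is within*

$$
2\min\Big\{\varepsilon,\ \frac{\varepsilon^2}{(|\bar r|-\varepsilon)_+}\Big\}
$$

*of the corresponding DTA endpoint, where a fraction with zero denominator is read as $+\infty$.*

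This variant of RoBAS–EB has direct formulas for its endpoints and retains both limiting behaviours, as ACC asked.

## 4 Worked Example

Take $n=9$ and $\alpha=0.1$. Let the ten residuals be a random permutation of $-3$, $4$ and eight copies of $1$. Every method below covers a test residual equal to $1$, so only two cases matter.

| Method | Interval when the test residual is $-3$ | Interval when it is $4$ | Coverage |
|---|---|---|---|
| RoBAS–EB weight plugged into (4) | $[-2.12,\ 4]$ | $[-3,\ 3.80]$ | $0.8$ |
| Rule (6) with $b=1$, $c=20$ | $[-3.46,\ 4]$ | $[-3,\ 3]$ | $0.9$ |
| Leave-one-out interval (7)–(8) | $[-2,\ 4]$ | $[-3,\ 5]$ | $0.9$ |

Under the first rule, removing either extreme point moves the estimate against that point, so both are missed. The other two methods compare the extremes consistently and miss only one.

## 5 Related Work

**Tuning on calibration data.** Yang and Kuchibhotla (2025) obtain either approximate coverage from reused data or finite-sample coverage from a further split. Wu et al. (2026) also use a separate tuning split. Zeng et al. (2025) bound the bias from reuse, for example by $O(\sqrt{\log M/n})$ for $M$ candidate values. Liang et al. (2024) restore validity by including the candidate in the selection step. Theorems 1–3 identify when the bias is zero without any correction.

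**Bayes-assisted conformal prediction.** Bersson and Hoff (2024) derive (4) and estimate its hyperparameters from other groups. ACC and Shen et al. (2026) adapt to the target sample, recompute the shrinkage at each candidate, and invert numerically. Theorem 5 extends (4) from linear shrinkage to all monotone estimators.

**Discrepancy equations.** The tuning rules themselves are classical. They are versions of the discrepancy principle (Morozov, 1966), the $\chi^2$ principle (Mead and Renaut, 2009), and the moment estimators of Fay and Herriot (1979) and Paule and Mandel (1982). Monotonicity in a parameter also underlies conformal risk control (Angelopoulos et al., 2024). There the parameter is the final threshold, whereas here it changes the ranking of the points and is followed by calibration on the same data.

**The jackknife+.** Barber et al. (2021), following the cross-conformal method of Vovk (2015), prove coverage $1-2\alpha$. They show that the factor two is necessary for general regression algorithms, and recover approximately $1-\alpha$ under stability. We borrow their device of counting pairwise comparisons. Theorem 5 removes the factor for monotone scalar recentring, without any stability assumption.

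## 6 Discussion

A hyperparameter can be learned from the calibration data at no cost in coverage if it is chosen by matching the energy that defines the score. In the two conjugate models studied here, this is the only regular way to retain exactness with one fit. Such a rule needs an external scale, and the leave-one-out interval removes that need.

The converse results have limits. They characterise exact rules, and do not classify conservative ones. Theorem 2 concerns functions of $(\bar r,S)$, and Theorem 3 requires smoothness. The worst case in Theorem 4(a) is exchangeable rather than i.i.d., and part (b) gives only the sign of the i.i.d. error. We have not compared the average widths of these intervals with those of RoBAS.

## Appendix A: Proofs

### A.1 Auxiliary Results

Let $\mathcal C$ be a procedure that is symmetric in the calibration data. Given $\mathbf w=(w_1,\dots,w_N)$, say that index $i$ is *missed* if $w_i\notin\mathcal C(\mathbf w_{-i})$. Let $M(\mathbf w)$ be the number of missed indices.

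**Lemma 7.** *Under an exchangeable law, the miscoverage is $\mathbb E[M]/N$. If it equals $k/N$ for every i.i.d. law with a density, then $M=k$ almost everywhere.*

*Proof.* The first claim follows from exchangeability. For the second, let $P_1,\dots,P_N$ be uniform laws on boxes. The homogeneous polynomial $\int(M-k)\,d(\sum_it_iP_i)^{\otimes N}$ vanishes on the simplex, hence identically. By symmetry, its coefficient of $t_1\cdots t_N$ is $N!\int(M-k)\,dP_1\cdots dP_N$. So $M-k$ integrates to zero over every box. ∎

For the residual model, put $T=\sum_{i\le N}w_i$ and

$$
c(\kappa)=\frac{(1-\kappa)T}{N-\kappa},\qquad c_i=c\big(\hat\kappa(\mathbf w_{-i})\big).
$$

When $w_1<\dots<w_N$ and $k\le N/2$, call $i$ and $i'=N-k+i$ *partners*, for $i=1,\dots,k$. These $k$ pairs are disjoint. Write $\mu_i=\mu_{i'}=(w_i+w_{i'})/2$.

**Lemma 8.** *The plug-in interval misses $i$ if and only if at least $N-k$ entries lie strictly between $w_i$ and $2c_i-w_i$. In particular, $M\le2k$.*

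*For distinct entries and $k\le N/2$, only partners can be missed. A lower partner $i$ is missed if and only if $c_i>\mu_i$, and an upper partner $i'$ if and only if $c_{i'}<\mu_i$.*

*Proof.* Expanding (2) gives

$$
E_\kappa(\mathbf w_{-j})=\sum_lw_l^2-w_j^2-\frac{1-\kappa}{n}(T-w_j)^2=C-\frac{N-\kappa}{n}\big(w_j-c(\kappa)\big)^2,\tag{9}
$$

with $C$ independent of $j$. So $i$ is missed exactly when at most $k-1$ other entries are at least as far from $c_i$ as $w_i$ is. Equivalently, at least $N-k$ entries are strictly nearer.

The nearer entries all lie on one side of $w_i$. At most $k$ indices have $N-k$ entries strictly above them, and likewise below, so $M\le2k$. For distinct entries, the nearer ones form a run adjacent to $w_i$. This run has length at least $N-k$ exactly when it contains the partner of $i$. ∎

We also use the following observation. If only $w_i$ varies, then $\hat\kappa(\mathbf w_{-i})$ is fixed. Hence, for $j\ne i$,

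$$
w_i\mapsto c_i-\tfrac12(w_i+w_j)\quad\text{is affine with slope at most }\tfrac1N-\tfrac12<0.\tag{10}
$$

### A.2 Proofs of Section 3.1

**Proof of Theorem 1.** Let $\eta=\hat\eta(\mathbf z)$. By definition, $D_\xi(\mathbf z)>0$ for $\xi<\eta$. By continuity, $D_\eta(\mathbf z)\ge0$ unless $\eta$ is the left endpoint of $J$, and $D_\eta(\mathbf z)\le0$ unless it is the right endpoint. For a second sample $\mathbf z'$ with $\eta'=\hat\eta(\mathbf z')$, we claim that

$$
D_\eta(\mathbf z')\le D_\eta(\mathbf z)\iff H(\mathbf z')\le H(\mathbf z).\tag{11}
$$

- If $\eta'=\eta$, the two statements are the same.
- If $\eta'<\eta$, both are true, since $D_\eta(\mathbf z')\le D_{\eta'}(\mathbf z')\le0\le D_\eta(\mathbf z)$ and $H(\mathbf z')\le\eta'<\eta\le H(\mathbf z)$.
- If $\eta'>\eta$, both are false, since $D_\eta(\mathbf z')>0\ge D_\eta(\mathbf z)$ and $H(\mathbf z')\ge\eta'>\eta\ge H(\mathbf z)$.

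Taking $\mathbf z'=\mathbf z^{j\to\zeta}$ identifies the plug-in set with $\mathcal C_H(\mathbf z)$. For this set $M\le k$, with equality when the values $H(\mathbf w_{-i})$ are distinct. The three cases also show that $H(\mathbf z')=H(\mathbf z)$ forces $E_\eta(\mathbf z')=E_\eta(\mathbf z)$. Lemma 7 gives both coverage claims. ∎

For the energies (2) and (5), each comparison in (1) is strictly convex and quadratic in the test response. Ties therefore have probability zero under a joint density.

### A.3 Proofs of Section 3.2

In both theorems, $3\Rightarrow1$ is immediate. We first prove $2\Rightarrow3$ for both. Evaluating the rule at $\bar r=0$ or $X=0$ shows that $K$ or $\Lambda$ is continuous. For $h>0$, put respectively

$$
D_h=\frac Sh+\frac{K(h)}h\,n\bar r^2-1,\qquad D_h=\mathbf y^\top\Big(hI+\frac h{\Lambda(h)}XX^\top\Big)^{-1}\mathbf y-1.\tag{12}
$$

These equal $E_{K(h)}/h-1$ and $E_{\Lambda(h)}/h-1$. They are continuous and strictly decreasing in $h$ when $S>0$ or $\mathbf y\ne0$, which holds almost surely. By condition 2, they vanish at $h=E_{\hat\kappa}(\mathbf r)$ and $h=E_{\hat\lambda}(\mathbf z)$. The given rules are thus discrepancy rules on these samples, and (11) gives exactness. It remains to prove $1\Rightarrow2$.

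**Proof of Theorem 2.** By Lemma 7, $M=k$ almost everywhere.

*Step 1: tied partners have the same estimate.* Let $\mathbf w$ have distinct entries and $T\ne0$. Let $i,j$ be partners, in either order, and put $\kappa=\hat\kappa(\mathbf w_{-i})$. Suppose that $E_\kappa(\mathbf w_{-i})=E_\kappa(\mathbf w_{-j})$. We show that $\hat\kappa(\mathbf w_{-j})=\kappa$.

By (9), $c_i=\mu_i$. If the claim fails, then $c_j\ne\mu_j$, because $c(\cdot)$ is injective when $T\ne0$.

Move the other $n-1$ entries slightly on the sphere that fixes their sum and sum of squares. This preserves the order of the entries, as well as $c_i$, $c_j$ and $\mu_i$. On this sphere, $c_l$ is a function of $w_l$ alone, since $\hat\kappa$ depends only on a sum and a sum of squares.

Because $n-1\ge4$, any two coordinates of a uniform point on the sphere have a joint density. For any other pair of partners $l,l'$, in either order, the event $w_{l'}=2c_l-w_l$ is therefore null. So we may assume that $c_l\ne\mu_l$ for every partner index $l\ne i$.

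By continuity and Lemma 8, the status of every index other than $i$ is constant near $\mathbf w$. By (10), index $i$ is missed on one nonempty open part of this neighbourhood and covered on another. This contradicts $M=k$ almost everywhere.

*Step 2: tied partners exist.* Fix $p=(x,s)$ with $s>0$, and put $\kappa=F(p)$. Suppose that $x\ge0$; otherwise reflect the construction. Take a sample with $k$ entries equal to $x+(n-k)\delta$ and $n-k$ entries equal to $x-k\delta$, with $\delta>0$ chosen to give $S=s$. By (3) and $k<n/2$, a large entry $r_j$ has reflection

$$
g_j\le r_j-2(n-k)\delta<x-k\delta .
$$

Perturb the sample so that its entries are distinct, keeping $(\bar r,S)=p$. Append the reflection of its $k$th largest entry. The appended point is the smallest of the $N$ points, so it and the $k$th largest entry are partners. They are tied under $E_\kappa$.

*Step 3: the rule is constant on its own level curves.* Put $h=s+\kappa nx^2$ and

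$$
\Gamma=\{(x',s'): s'>0,\ s'+\kappa nx'^2=h\}.
$$

This curve is connected and is parametrised by $x'$. In the configuration of Step 2, let $p'\in\Gamma$ be the statistic of $\mathbf r^{j\to g_j}$.

Vary $\mathbf r$ while keeping its statistic equal to $p$, and recompute $g_j$ by (3). The entries other than $r_j$ are not all equal, so $r_j$ takes all nearby values. By (3), the statistic of $\mathbf r^{j\to g_j}$ then covers a neighbourhood of $p'$ in $\Gamma$. The total $T=nx+g_j$ vanishes for at most one value of $r_j$. Step 1 and continuity give $F=\kappa$ near $p'$ in $\Gamma$.

Exchanging the roles of the two partners gives $F=\kappa$ near $p$ in $\Gamma$. The argument applies at every point of $\Gamma$ where $F=\kappa$. That set is thus open, closed and nonempty, so it is all of $\Gamma$.

*Step 4: monotonicity.* Define $K(h)=F(0,h)$. Since $(0,h)\in\Gamma$, we obtain $\hat\kappa=K(E_{\hat\kappa})$. Step 3, started at $(0,h)$, also shows that $F=K(h)$ on the whole curve $s+K(h)nx^2=h$.

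Suppose that $h<h'$ and $K(h)/h<K(h')/h'$. Then $K(h)<K(h')$, and the two curves meet at

$$
nx^2=\frac{h'-h}{K(h')-K(h)},\qquad s=\frac{hK(h')-h'K(h)}{K(h')-K(h)}>0.
$$

At this point $F$ would take two values, a contradiction. ∎

**Proof of Theorem 3.** Write $A=X^\top X+\lambda I$, $\beta=A^{-1}X^\top\mathbf y$ and $\mathbf e=\mathbf y-X\beta$. Note that $\mathbf e\ne0$ when $\mathbf y\ne0$. Differentiating (5) and the normal equations gives $\partial_\lambda E_\lambda=\|\beta\|^2$ and, at fixed $\lambda$,

$$
dE_\lambda=2\sum_je_j(dy_j-\beta^\top dx_j),\qquad A\,d\beta=\sum_j\big\{e_j\,dx_j+x_j(dy_j-\beta^\top dx_j)\big\}.\tag{13}
$$

Unless stated otherwise, these quantities are evaluated at $\lambda=\hat\lambda(\mathbf z)$. A *slide* of point $j$ is a direction with $(dx_j,dy_j)=(\xi,\beta^\top\xi)$ that leaves the other points fixed. Along a slide, at fixed $\lambda$, we have $dE_\lambda=0$ and $d\beta=e_jA^{-1}\xi$.

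For an $N$-tuple $\mathbf w$, let $R_i$ count the $l\ne i$ with $E_\lambda(\mathbf w_{-l})\le E_\lambda(\mathbf w_{-i})$ at $\lambda=\hat\lambda(\mathbf w_{-i})$. Index $i$ is missed when $R_i<k$. By Lemma 7, applied for every $k$, the ranks $R_1,\dots,R_N$ form a permutation of $0,\dots,n$ almost everywhere.

*Step 1: a generic sample with one point doubled.* Consider $\mathbf w=(z_1,\dots,z_n,z_1)$. For almost every $\mathbf z$, the following hold.

- (G1) No index $l\in\{2,\dots,n\}$ has a tie among the comparisons that define $R_l$.
- (G2) There are no $\lambda>0$ and distinct $l,l'\in\{2,\dots,n\}$ with $E_\lambda(\mathbf z)=E_\lambda(\mathbf w_{-l})=E_\lambda(\mathbf w_{-l'})$.
- (G3) We have $y_1\ne0$, $X^\top\mathbf y\ne0$ and $x_l\ne\pm x_1$ for $2\le l\le n$.

Property (G3) is clear. For (G1), $\mathbf w_{-l}$ does not involve $y_l$, whereas every other leave-one-out energy is a strictly convex quadratic in $y_l$.

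For (G2), let $\tilde X,\tilde{\mathbf y}$ be the data in $\mathbf w$, and put $P=(I+\tilde X\tilde X^\top/\lambda)^{-1}$. The Schur complement formula gives

$$
E_\lambda(\mathbf w_{-i})=\tilde{\mathbf y}^\top P\tilde{\mathbf y}-u_i^2,\qquad u_i=(P\tilde{\mathbf y})_i/\sqrt{P_{ii}} .
$$

Since $u_N=u_1$, the map $\mathbf y\mapsto(u_1,\dots,u_n)$ is a linear bijection, and it depends smoothly on $\lambda$. For fixed $X$, the responses with $u_1^2=u_l^2=u_{l'}^2$ for some $\lambda$ thus form finitely many smooth one-parameter families of subspaces of codimension two. This set is null.

Fix such a $\mathbf z$, and assume $e_1\ne0$. By (G1), $R_2,\dots,R_n$ are constant near $\mathbf w$. Almost everywhere nearby, $R_1$ and $R_N$ therefore take the two remaining values, in some order.

*Step 2: the doubled point ties with no other point.* Suppose that $E_\lambda(\mathbf z^{l\to z_1})=E_\lambda(\mathbf z)$ for some $l\ge2$. By (G2), $l$ is unique. Let $\beta'$ be the fit to $\mathbf z^{l\to z_1}$ at the same $\lambda$, and put $e_1'=y_1-x_1^\top\beta'$. At $\zeta=z_1$, the functions $E_\lambda(\mathbf z^{1\to\zeta})$ and $E_\lambda(\mathbf z^{l\to\zeta})$ have gradients $2e_1(-\beta,1)$ and $2e_1'(-\beta',1)$.

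These gradients are linearly independent. Otherwise $e_1'=0$ or $\beta'=\beta$. If $e_1'=0$, then $\beta'$ minimises the ridge objective of $\mathbf z_{-l}$, with value $E_\lambda(\mathbf z^{l\to z_1})$, and the tie forces $\beta=\beta'$. If $\beta=\beta'$, the normal equations give $e_lx_l=e_1x_1$ and the tie gives $e_l^2=e_1^2$, contrary to (G3).

All four strict sign patterns of the two comparisons thus occur arbitrarily near $\mathbf w$. So $R_N$ takes three values on nonempty open sets, contradicting Step 1.

*Step 3: slides preserve the rule.* By Step 2, near $\mathbf w$ each of $R_1$ and $R_N$ is a common constant plus the indicator of their mutual comparison. These two indicators must differ almost everywhere. Put

$$
\Delta(\lambda',\zeta)=E_{\lambda'}(\mathbf z^{1\to\zeta})-E_{\lambda'}(\mathbf z).
$$

For $\zeta$ near $z_1$, the numbers $\Delta(\hat\lambda(\mathbf z),\zeta)$ and $\Delta(\hat\lambda(\mathbf z^{1\to\zeta}),\zeta)$ cannot have strictly opposite signs. If they did, the indicators would agree on an open set. The first number has nonzero gradient in $\zeta$, so it changes sign across its zero set. The second must therefore vanish on that set.

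Take a curve $\zeta_t$ in the zero set, starting at $z_1$ with velocity $(\xi,\beta^\top\xi)$. Put $\lambda_t=\hat\lambda(\mathbf z^{1\to\zeta_t})$. By the mean value theorem and (13),

$$
0=\Delta(\lambda_t,\zeta_t)-\Delta(\lambda_0,\zeta_t)=(\lambda_t-\lambda_0)\big\{2t\,e_1\beta^\top A^{-1}\xi+o(t)\big\}.
$$

Since $\beta\ne0$, we get $\lambda_t=\lambda_0$ for small $t$ whenever $\xi$ lies outside a hyperplane. By linearity, $d\hat\lambda$ vanishes on all slides of point 1. By symmetry and continuity, it vanishes on the slides of point $j$ at every sample where $e_j\ne0$.

The set $\{e_j=0\}$ has empty interior. Otherwise choose an interior point with $x_j\ne0$, and an index $i$ with $e_i\ne0$. A slide of point $i$ has $d\hat\lambda=0$, and hence $de_j=-e_ix_j^\top A^{-1}\xi$, which is nonzero for some $\xi$. By continuity, $d\hat\lambda$ vanishes on all slides at all samples.

*Step 4: the differential of the rule.* The vector fields $V_j=\partial/\partial x_{j1}+\beta_1\,\partial/\partial y_j$ are slides, so $V_j\hat\lambda=0$ and $V_j\beta_1=e_j(A^{-1})_{11}$. Since $\hat\lambda$ is $C^2$, it is also annihilated by

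$$
[V_i,V_j]=(A^{-1})_{11}\Big(e_i\frac\partial{\partial y_j}-e_j\frac\partial{\partial y_i}\Big).
$$

Hence $\nabla_{\mathbf y}\hat\lambda$ is parallel to $\mathbf e$. Together with Step 3 and (13), this gives $d\hat\lambda=\gamma\,dE_\lambda|_{\lambda=\hat\lambda}$ for a continuous scalar function $\gamma$.

*Step 5: integration.* Put $\lambda_0=\hat\lambda(\mathbf z)$ and $h=E_{\lambda_0}(\mathbf z)$. The level set $\{E_{\lambda_0}=h\}$ is diffeomorphic to the product of $\mathbb R^{nd}$ and an $(n-1)$-sphere, so it is connected. Along a smooth path $(\mathbf z_t)_{0\le t\le1}$ in it that starts at $\mathbf z$,

$$
\Big|\frac{d\hat\lambda}{dt}\Big|=\big|\gamma\,(dE_{\hat\lambda}-dE_{\lambda_0})(\dot{\mathbf z}_t)\big|\le C|\hat\lambda-\lambda_0|.
$$

Grönwall's inequality shows that $\hat\lambda=\lambda_0$ on the level set. This set contains all samples with $X=0$ and $\|\mathbf y\|^2=h$. Call the common value of the rule on those samples $\Lambda(h)$. Then $\hat\lambda=\Lambda(E_{\hat\lambda})$, and $\hat\lambda=\Lambda(h)$ on all of $\{E_{\Lambda(h)}=h\}$.

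Finally, suppose that $h<h'$ and $h/\Lambda(h)>h'/\Lambda(h')$. For $X$ of rank one and large norm, the matrices inverted in (12) for $h$ and $h'$ commute and have an indefinite difference. The ellipsoids $\{\mathbf y:D_h=0\}$ and $\{\mathbf y:D_{h'}=0\}$ then meet. This forces $\Lambda(h)=\Lambda(h')$, a contradiction. ∎

### A.4 Proofs of Section 3.3

**Proof of Theorem 4.** (a) The upper bound follows from Lemmas 7 and 8. For the lower bound, we may assume by reflection that $\psi(t_0)>0$ for some $t_0\ge0$. Fix $0<\xi<\psi(t_0)$ and put $\ell=N-2k\ge1$.

For $\theta>0$, let $\mathbf w(\theta)$ consist of $k$ copies of $\theta-1$, $\ell$ copies of $\theta+\xi/\ell$, and $k$ copies of $\theta+1$. Deleting a top point or a bottom point leaves a sample whose statistic $t$ is, respectively,

$$
t_+(\theta)=\frac{\theta+(\xi-1)/n}{\sqrt{S_+}},\qquad t_-(\theta)=\frac{\theta+(\xi+1)/n}{\sqrt{S_-}},
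$$

where $S_\pm=2k-1+\xi^2/\ell-(\xi\mp1)^2/n$. Both samples are nonconstant, and $S_+>S_->0$. Since $T=N\theta+\xi$,

$$
c(\kappa)-\theta=\frac{\xi-\kappa(n\theta+\xi)}{N-\kappa}.
$$

Put $\kappa^*(\theta)=\xi/(n\theta+\xi)$. By Lemma 8, the top points are missed if and only if $\psi(t_+(\theta))>\kappa^*(\theta)$. The bottom points are missed if and only if $\psi(t_-(\theta))<\kappa^*(\theta)$.

Suppose that these never happen together. Define $\theta_0$ by $t_+(\theta_0)=t_0$, and define $\theta_{q+1}$ by $t_+(\theta_{q+1})=t_-(\theta_q)$. Then $\theta_0\ge(1-\xi)/n$ and $\theta_{q+1}\ge\theta_q+2/n$.

The top points are missed at $\theta_0$, because $\kappa^*(\theta_0)\le\xi<\psi(t_0)$. If they are missed at $\theta_q$, the bottom points are not, so

$$
\psi(t_+(\theta_{q+1}))=\psi(t_-(\theta_q))\ge\kappa^*(\theta_q)>\kappa^*(\theta_{q+1}).
$$

By induction, the top points are missed at every $\theta_q$. Hence

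$$
\liminf_{q\to\infty}\ t_+(\theta_q)\,\psi(t_+(\theta_q))\ge\frac{\xi}{n\sqrt{S_+}}>0,
$$

which contradicts $t\psi(t)\to0$. So $M(\mathbf w(\theta))=2k$ for some $\theta$. A uniform random permutation of this vector attains the bound.

(b) If $\psi$ is continuous, the strict inequalities above persist under perturbation, so $M=2k$ on a nonempty open set. It suffices to show that $M\ge k$ almost everywhere. By (10), we may assume that the entries are distinct and that no partner has $c_i=\mu_i$.

Suppose that neither of the partners $i<i'$ is missed. Then $c_i<\mu_i<c_{i'}$, so $T\ne0$. As $\psi$ is even, we may take $T>0$. The function $c(\cdot)$ is then strictly decreasing, so there is a $\kappa$ with

$$
\hat\kappa(\mathbf w_{-i})>\kappa>\hat\kappa(\mathbf w_{-i'}),\qquad c(\kappa)=\mu_i\le T/N.
$$

By (9), the two samples have the same energy $E_\kappa$. Moreover,

$$
(T-w_i)^2-(T-w_{i'})^2=2(w_{i'}-w_i)(T-\mu_i)>0.
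$$

So $\mathbf w_{-i}$ has the larger absolute mean, hence the smaller $S$ and the larger $|t|$. Monotonicity of $\psi$ gives $\hat\kappa(\mathbf w_{-i})\le\hat\kappa(\mathbf w_{-i'})$, a contradiction. Each of the $k$ pairs thus contains a missed index. ∎

### A.5 Proofs of Section 3.4

**Proof of Theorem 5.** Sort $w_1\le\dots\le w_N$. For $i=1,\dots,k$, put $i'=N-k+i$ and

$$
\delta_i=w_i+w_{i'}-2m(\mathbf w_{-\{i,i'\}}).
$$

When $w_i$ is the test point, the sorted calibration sample has $r_s=w_s$ for $s<i$ and $r_s=w_{s+1}$ for $s\ge i$.

(a) Suppose that $w_i<L(\mathbf w_{-i})$. The term $s=k$ in (7) gives $w_i<r_k$, so $i\le k$. The term $s=i-1$ gives $w_i<g_{n-k+i}$, because $r_{i-1}\le w_i$. As $r_{n-k+i}=w_{i'}$, this says that $\delta_i<0$.

Symmetrically, $w_l>U(\mathbf w_{-l})$ implies that $l=i'$ for some $i\le k$ with $\delta_i>0$. Each $i\le k$ therefore accounts for at most one miss. So $M\le k$, and Lemma 7 gives validity.

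(b) For $j<l$, let $\mathbf u$ be the sample without $r_j$ and $r_l$. Then

$$
g_j-g_l=\{r_l+2m(r_l,\mathbf u)\}-\{r_j+2m(r_j,\mathbf u)\}\ge0.
$$

So $(r_j)$ is nondecreasing and $(g_j)$ is nonincreasing. Formula (7) then gives the $k$th smallest and the $k$th largest of the two merged lists, namely $v_{(k)}$ and $v_{(2n+1-k)}$.

The same orderings give $\min\{r_j,g_j\}\le\max\{r_l,g_l\}$ for all $j,l$. Hence $L$ is the $k$th smallest of the numbers

$$
\min\{r_j,g_j\}=m(\mathbf r_{-j})-|r_j-m(\mathbf r_{-j})|,
$$

and $U$ is the $k$th largest of the corresponding maxima. These are the jackknife+ endpoints.

Under a density, the entries of $\mathbf w$ are almost surely distinct and every $\delta_i$ is nonzero. Suppose that $\delta_i<0$, and take $w_i$ as the test point. For $s\ge i$ we have $r_s>w_i$. For $s<i$ we have $g_{n+1-k+s}\ge g_{n-k+i}>w_i$. Thus $w_i<L$.

Symmetrically, $\delta_i>0$ implies $w_{i'}>U$. Since $L\le U$, no index is missed on both sides. So $M=k$ almost surely. ∎

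**Proof of Corollary 6.** Put $\nu=n-1$, $p=\sum_lu_l$ and $q=\sum_lu_l^2$. The centre (8) is continuous. Where it is nonzero, it equals $(\nu+1)p/\nu^2-q/(\nu p)$, and

$$
\frac{\partial m}{\partial u_1}=\frac1{\nu^2}+\frac{(p-u_1)^2+q-u_1^2}{\nu p^2}>0.
$$

ACC compute this derivative in order to bound it from above; we need only its sign. As a function of $u_1$, the centre is nonzero on finitely many intervals, so it is nondecreasing. Theorem 5(b) applies.

Scale equivariance is clear from (8). Each leave-one-out centre costs $O(1)$ once the sum and the sum of squares are known, so sorting dominates the cost.

By (3)–(4), the choices $m=0$ and $m(\mathbf u)=\bar u$ give DTO and DTA. The endpoints (7) are 1-Lipschitz in $(g_j)$ for the maximum norm. For $\mathbf u=\mathbf r_{-j}$ we have $S(\mathbf u)\le S$ and $|\bar u-\bar r|=|r_j-\bar r|/\nu\le\varepsilon$. Therefore

$$
|m(\mathbf u)-\bar u|\le\min\Big\{|\bar u|,\ \frac{\varepsilon^2}{|\bar u|}\Big\}\le\min\Big\{\varepsilon,\ \frac{\varepsilon^2}{(|\bar r|-\varepsilon)_+}\Big\}.
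$$

Each $g_j$ differs from its DTA value by twice the left-hand side, which gives the bound. ∎
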